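# Stable Equivariance for Non-Compact Groups with the Fewest Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many forward passes it takes to make a backbone exactly equivariant without destroying its accuracy. Minimal frame averaging uses a single pass and applies to non-compact groups. For the indefinite orthogonal and special linear groups, however, it can magnify the error of the backbone by an unbounded factor, as can every weighted frame. We determine the least number of passes that keeps this factor bounded. For point clouds in $\mathbb R^d$ with vector outputs, it is $d+1$ minus the real rank of the group: one for $\mathrm{GL}(d)$, two for $\mathrm{SL}(d)$, and $\max(p,q)+1$ for $\mathrm O(p,q)$. We also find the exact number for symmetric tensors of every order, and for every output representation of the Lorentz group $\mathrm O(1,3)$. The lower bounds allow adaptive and nonlinear procedures. On particle jets, one, two and three passes have the same optimal factor, which grows with the boost, while four passes achieve the factor $2$.

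## 1 Introduction

Frame averaging turns an arbitrary network into an equivariant one (Puny et al., 2022). Its expressivity rests on one estimate: if the backbone is close to an equivariant target, then so is its average. Lin et al. (2024) introduced minimal frame averaging (MFA), which reduces the cost to one forward pass and extends frames to the Lorentz, special linear and general linear groups. The estimate requires a bounded frame. This is automatic for compact groups, but not for these new ones. It is therefore natural to ask what a minimal frame should be once accuracy has to be preserved along with equivariance.

We answer this question by introducing *norming frames*. Their least size equals the least number of passes used by any accuracy-preserving procedure, and we compute it.

| Group | Real rank | Vector outputs | Symmetric tensors of order $s$ |
|---|---|---|---|
| $\mathrm{GL}(d)$ | $d$ | $1$ | $1$ |
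| $\mathrm{SL}(d)$ | $d-1$ | $2$ | $s+1$ |
| $\mathrm O(p,q)$, $\mathrm{SO}(p,q)$, $1\le p\le q$ | $p$ | $q+1$ | $\binom{q+s}{q}-\binom{q+s-2}{q}$ |

These counts hold for any number $n\ge d$ of points and any number of output channels. The guarantee covers null vectors and rank-deficient inputs. For $\mathrm O(1,3)$ with an arbitrary output, the count is the largest dimension of a complex irreducible constituent under the identity component.

## 2 Background

We fix the groups and outputs in Section 2.1 and recall frame averaging in Section 2.2.

### 2.1 Groups and Outputs

An input is a point cloud $P\in\mathbb R^{d\times n}$ with $n\ge d\ge2$, on which $G$ acts by left multiplication. The group $G$ is $\mathrm{GL}(d)$, $\mathrm{SL}(d)$,
$$\mathrm O(p,q)=\{g: g^T\eta g=\eta\},\qquad \eta=\operatorname{diag}(I_p,-I_q),\quad 1\le p\le q,\quad d=p+q,$$
or $\mathrm{SO}(p,q)$, all over $\mathbb R$. Lin et al. write $G_\eta(d)$ for $\mathrm O(p,q)$. We use $\|P\|$ for the spectral norm and $|\xi|$ for the Euclidean norm.

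Outputs lie in a finite-dimensional continuous real representation $\mathcal W$ with a Euclidean norm. We identify symmetric tensors with forms, that is, homogeneous polynomials. Thus $\mathrm{Sym}^s$ is the space of forms of degree $s$ on $\mathbb R^d$, with the action
$$(gy)(\xi)=y(g^T\xi).$$
An *output of order $s\ge1$* is a direct sum of one or more copies of $\mathrm{Sym}^s$. The output space $\mathbb R^{d\times n}$ of MFA has order one. For a map $\Phi:\mathbb R^{d\times n}\to\mathcal W$, put $\|\Phi\|_R=\sup_{\|P\|\le R}\|\Phi(P)\|$.

### 2.2 Frame Averaging

Canonicalization (Kaba et al., 2023), frames and weighted frames (Dym et al., 2024) all take the form
$$\langle\Phi\rangle(P)=\int_G g\,\Phi(g^{-1}P)\,d\mu_P(g),\tag{1}$$
where $\mu_P$ is a probability measure that does not depend on $\Phi$. At an input of rank $d$ the stabilizer is trivial, and a minimal frame is a point mass.

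Puny et al. (2022) show that a bounded frame increases the uniform error against an equivariant target by at most a constant factor. Universality of the backbone then passes to the averaged model.

## 3 Methods

We take the conclusion of that theorem as a requirement. Section 3.1 states it for a general procedure and shows that averaging cannot meet it. Section 3.2 reduces the design of an optimal procedure to a finite-dimensional inequality.

### 3.1 Stable Symmetrizers

**Definition 3.1 (Symmetrizer).** Let $k\ge1$. A *$k$-pass symmetrizer* $\mathcal A$ assigns an equivariant map $\mathcal A\Phi$ to every continuous $\Phi$, subject to the following condition. For each $\Phi$ and $P$ there is a set $Z$ of at most $k$ inputs such that $\mathcal A\Psi(P)=\mathcal A\Phi(P)$ whenever $\Psi=\Phi$ on $Z$.

This covers every deterministic procedure that evaluates the backbone $k$ times. Queries may be adaptive, may leave the orbit of $P$, and may be combined nonlinearly.

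**Definition 3.2 (Stability).** A symmetrizer is *stable* if there are constants $C$ and $R$ such that
$$\|\mathcal A\Phi-f\|_1\le C\,\|\Phi-f\|_R\tag{2}$$
for all continuous $\Phi$ and all continuous equivariant $f$. The *pass number* $\kappa(G,\mathcal W)$ is the least $k$ for which a stable $k$-pass symmetrizer exists.

By rescaling, the unit ball in (2) can be replaced with any other ball centered at zero. A stable symmetrizer turns a universal family of backbones into an exactly equivariant family that is universal on that ball. Our first result, proven in Appendix A.1, shows that enlarging a frame never gives stability.

**Theorem 3.3.** *Let $G\ne\mathrm{GL}(d)$ and let $\mathcal W$ have order $s\ge1$. No equivariant operator that has the form (1) on inputs of rank $d$ satisfies (2), even if the measures $\mu_P$ have infinite support.*

### 3.2 Construction from Norming Frames

A boost stretches some components of the output and shrinks others. An evaluation at a boosted input measures the stretched components accurately, but (1) gives the same weight to the shrunken ones. We instead look for a few evaluations that together measure every component well. Write
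$$\mathcal C_R(P)=\{g\in G:\|gP\|\le R\}.$$

**Definition 3.4 (Norming Frame).** Let $P\in\mathbb R^{d\times d}$ be invertible with $\|P\|\le1$. Elements $g_1,\dots,g_k\in\mathcal C_R(P)$ form a *$(C,R)$-norming frame* for $P$ if
$$\|gy\|\le C\max_i\|g_iy\|\qquad\text{for all }g\in\mathcal C_1(P),\ y\in\mathcal W.\tag{3}$$
We say that *uniform norming frames of size $k$ exist* if one pair $(C,R)$ works for all such $P$.

**Theorem 3.5.** *If uniform $(C,R)$-norming frames of size $k$ exist, then there is a linear $k$-pass symmetrizer with*
$$\|\mathcal A\Phi-f\|_1\le 2C\sqrt k\,\|\Phi-f\|_{\sqrt2R}.$$
*Conversely, if $G\neq\mathrm{GL}(d)$ and a stable $k$-pass symmetrizer exists, then uniform norming frames of size $k$ exist.*

The proof is in Appendix A.2. The symmetrizer solves a least-squares problem at a canonical form $P_0$:
$$\mathcal A\Phi(gP_0)=g\hat y,\qquad \hat y=\operatorname*{arg\,min}_{y\in E}\sum_{i=1}^k\|g_iy-\Phi(g_iP_0)\|^2.\tag{4}$$
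Here $E$ consists of the vectors that are fixed by $\mathrm{Stab}_G(P_0)$ and remain bounded under $\mathcal C_1(P_0)$. No integral over a non-compact stabilizer is needed. Like the closed form of Lin et al. for rank-deficient inputs, (4) weights the output of the backbone by matrices.

## 4 Indefinite Orthogonal Group

Let $G$ be $\mathrm O(p,q)$ or $\mathrm{SO}(p,q)$. Put $Q(\xi)=\xi^T\eta\xi$, and write $\mathcal N_Q=\{Q=0\}$ for the null cone. A subspace is *isotropic* if it lies in $\mathcal N_Q$. Every null vector lies in an isotropic subspace of dimension $p$. The generalized QR decomposition of MFA discards null vectors, whereas our frames are built from them.

### 4.1 One Pass for Each Isotropic Subspace

**Lemma 4.1.** *Let $P$ be invertible with $\|P\|\le1$, and let $A$ be isotropic. There is $g_A$ in the identity component of $G$ such that $\|g_AP\|\le\sqrt2$ and every $\xi\in A$ equals $g_A^T\zeta$ for some $\zeta\in A$ with $|\zeta|=|P^T\xi|$.*

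The lemma is proven in Appendix A.3. It says that one pass reads a form on a whole isotropic subspace, at the largest scale that the unit ball permits. It remains to count the subspaces needed to determine a form on the cone.

### 4.2 The Pass Number

Define
$$h(q,s)=\binom{q+s}{q}-\binom{q+s-2}{q}.$$
This is the dimension of the forms of degree $s$ in $q+1$ variables modulo a quadratic form. As $P$ degenerates, the cone and its subspaces degenerate too. We therefore need an interpolation result, proven in Appendix A.4, that assumes no genericity.

**Lemma 4.2.** *Let $Q'$ be an indefinite, possibly degenerate, quadratic form on $\mathbb R^{p+q}$. Let $\mathcal I$ be any family of $p$-dimensional subspaces whose union is $\mathcal N_{Q'}$. Then $\mathcal I$ has $h(q,s)$ members such that every form of degree at most $s$ that vanishes on them vanishes on $\mathcal N_{Q'}$.*

This count is optimal. In Appendices A.5 and A.6 we prove the following.

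**Theorem 4.3.** *For $G=\mathrm O(p,q)$ or $\mathrm{SO}(p,q)$ and an output of order $s$,*
$$\kappa(G,\mathcal W)=h(q,s).$$
*It is attained by a linear symmetrizer with $R=2$ in (2).*

The hard inputs have $p-1$ large columns and $q+1$ small ones. The large columns prevent all boosts except those of a subgroup $\mathrm O(1,q)$, and each pass then reads only one null line of that subgroup.

## 5 Lorentz Group

For four-dimensional space-time we treat all outputs in Section 5.1 and obtain sharp constants in Section 5.2.

### 5.1 Arbitrary Outputs

The complex irreducible representations of the identity component of $\mathrm O(1,3)$ are the spaces $\mathcal P_{a,b}$, with $a+b$ even, of polynomials of bidegree $(a,b)$ in $(z,\bar z)$, $z\in\mathbb C^2$. Every finite-dimensional complex representation is a direct sum of these. The next result is proven in Appendix A.7.

**Theorem 5.1.** *For $G=\mathrm O(1,3)$ or $\mathrm{SO}(1,3)$ and every $\mathcal W\ne0$,*
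$$\kappa(G,\mathcal W)=\max\{(a+1)(b+1):\ \mathcal P_{a,b}\text{ occurs in }\mathcal W\otimes\mathbb C\}.$$

Invariant tasks such as top tagging therefore need one pass. Electromagnetic field tensors need three, four-vectors and full multivectors need four, and general tensors with $s$ indices need $(s+1)^2$.

### 5.2 Accuracy Compared to Lin et al. (2024)

A *jet* of mass $m>0$ is a cloud of $n\ge4$ vectors in the closed future cone whose sum has Minkowski length $m$. Fix $m$, and let $\mathcal J_r$ be the set of jets of total energy at most $m\cosh r$. We use the orthochronous Lorentz group and four-vector outputs with the norm $\|y\|=|y_0|+|\vec y|$. Let $a_k(r)$ be the infimum of the constants $C$ for which some $k$-pass symmetrizer on jets satisfies
$$\sup_{\mathcal J_r}\|\mathcal A\Phi-f\|\le C\sup_{\mathcal J_r}\|\Phi-f\|.$$

**Theorem 5.2.** *We have*
$$a_1(r)=a_2(r)=a_3(r)=e^r,\qquad \frac{2}{1+4e^{-r}}\le a_4(r)\le2.$$

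The proof is in Appendix A.8. A minimal frame whose canonical form $P_0$ is at rest attains $e^r$. This is about $20$ when the energy is ten times the mass, and a second or third pass gains nothing.

The four-pass symmetrizer is explicit. Let the unit vectors $\nu_1,\dots,\nu_4$ be the vertices of a regular tetrahedron, and let $B_j$ be the boost of rapidity $r$ along $\nu_j$. Put $\ell_\nu(y)=y_0+\nu\cdot\vec y$, and let $\Pi$ average over the compact group $\mathrm{Stab}_G(P_0)\subseteq\mathrm O(3)$. Then
$$\mathcal A\Phi(gP_0)=g\,\Pi\left[\frac{e^{-r}}4\sum_{j=1}^4\ell_{\nu_j}\big(\Phi(B_jP_0)\big)\,(1,3\nu_j)\right].\tag{5}$$

## 6 General Linear, Special Linear and Permutation Groups

For $\mathrm{SL}(d)$ one pass reads a form on a hyperplane, and for $\mathrm{GL}(d)$ it reads the whole form. This leads to the following counts, proven in Appendix A.9.

**Theorem 6.1.** *For an output of order $s$, we have $\kappa(\mathrm{GL}(d),\mathcal W)=1$ and $\kappa(\mathrm{SL}(d),\mathcal W)=s+1$.*

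Adding permutations of the points costs no further passes, as shown in Appendix A.2.

**Corollary 6.2.** *Let $\mathrm S_n$ permute the columns of $P$ and act orthogonally on $\mathcal W$, commuting with $G$. The upper bounds of Theorems 4.3, 5.1 and 6.1 also hold for $\mathrm S_n\times G$.*

## 7 Related Work

Puny et al. (2022) prove stability for bounded frames, and Siegel et al. (2026) transfer approximation rates through frames for Euclidean motions and permutations. Lin et al. (2024) minimize frames subject to equivariance alone. We minimize subject to equivariance and stability, over all black-box procedures.

Dym et al. (2024) show that preserving continuity calls for weighted frames, and Shumaylov et al. (2024) extend weighted canonicalization to non-compact groups. Stability is a different requirement. It costs nothing for compact groups, and scalar weights cannot provide it in the setting of Theorem 3.3.

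Spinner et al. (2025) note that large boosts can make Lorentz canonicalization numerically unstable, and Favaro et al. (2026) improve its training by rescaling with the boost factor. Zhou et al. (2026) symmetrize pre-trained models and observe that the risk improvement known for compact groups does not automatically extend to non-compact ones. Our results give the exact cost of restoring a worst-case guarantee. Lawrence and Harris (2023) show that equivariant polynomials can fail to be universal for $\mathrm{SL}(2,\mathbb R)$, which is one reason to seek such guarantees for general backbones.

Several of our tools are classical. Norming sets appear in Jetter et al. (1999), and least squares on them in Calvi and Levenberg (2008). The adversary in Appendix A.2 is the standard one of optimal recovery (Micchelli and Rivlin, 1977). Lemma 4.2 adapts Castelnuovo's method of linear sections, and Theorem 5.1 uses Fekete's determinant argument. The constant $2$ is the optimal norm of linear interpolation on the three-dimensional ball (Nevskii and Ukhalov, 2019).

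## 8 Limitations

Like MFA, our symmetrizers need not be continuous in the input. The constants behind Theorems 4.3 and 5.1 come from compactness and are not explicit. The lower bounds concern deterministic black-box procedures and worst-case error against the target that the backbone itself approximates. They do not constrain an architecture whose backbone is trained on a reparametrized target. We do not determine the pass number for general non-symmetric tensors outside the Lorentz case, and we report no experiments.

## 9 Conclusion

One forward pass gives exact equivariance under a non-compact group, but it need not preserve accuracy. We have determined how many passes give both, for vector and symmetric tensor outputs under the indefinite orthogonal, special linear and general linear groups, and for all outputs under the Lorentz group. For four-vectors on jets, four tetrahedral boosts are optimal in number and asymptotically optimal in error.

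## Appendix A: Mathematical Proofs

The existence of uniform norming frames does not depend on the norm on $\mathcal W$. Inequality (3) can be checked separately on direct summands, provided the same $g_i$ are used. We use two standard facts.

**(F1)** A real polynomial that vanishes on the null cone of an indefinite quadratic form is divisible by that form. This includes degenerate forms.

**(F2)** Let $\mathcal H_j\subseteq\mathrm{Sym}^j$ be the kernel of $\sum_i\eta_{ii}\partial_i^2$. Then $\mathrm{Sym}^j=\mathcal H_j\oplus Q\,\mathrm{Sym}^{j-2}$ as representations of $\mathrm O(p,q)$.

### A.1 Proof of Theorem 3.3

Suppose that (2) holds. Let $\rho$ be the representation on $\mathcal W$, written in an orthonormal basis, and let $w=\dim\mathcal W$. Fix $h\in G$, and take $P=\epsilon(I_d,0)$ with $\|P\|,\|hP\|\le1$.

The map $g\mapsto g^{-1}P$ is a closed embedding. Hence every compactly supported continuous $\varphi:G\to\mathcal W$ of norm at most one extends to a backbone of norm at most one. Equivariance and (2) with $f=0$ give
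$$\Big\|\int\rho(h'g)\varphi(g)\,d\mu_P(g)\Big\|\le C\qquad\text{for }h'\in\{I,h\}.$$
Taking $\varphi$ to be a scalar function times a basis vector shows that every entry of $\rho(h'g)$ has $L^1(\mu_P)$ norm at most $C$. So some $g$ satisfies $\|\rho(g)\|+\|\rho(hg)\|\le M:=2Cw^2$.

Since $|\det\rho(g)|=1$, we have $\|\rho(g)^{-1}\|\le M^{w-1}$, and thus $\|\rho(h)\|\le M^w$. As $h$ was arbitrary and $\rho(G)$ is unbounded, this is a contradiction. ∎

### A.2 Proof of Theorem 3.5 and Corollary 6.2

**Construction.** In each orbit that meets the unit ball, choose $P_0$ with $\|P_0\|\le1$. Put $N(y)=\sup_{g\in\mathcal C_1(P_0)}\|gy\|$, and let $E$ be the space of $\mathrm{Stab}_G(P_0)$-fixed vectors with $N(y)<\infty$. It contains $f(P_0)$ for every continuous equivariant $f$.

The function $N$ is a norm on $E$. By compactness of its unit sphere, there is a finite set $F\subseteq\mathcal C_1(P_0)$ containing $I$ such that $N(y)\le2\max_{g\in F}\|gy\|$ on $E$. Set
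$$\epsilon=\min_{g\in F}\|g\|^{-2},\qquad P'=\big((P_0P_0^T+\epsilon I)/2\big)^{1/2}.$$
Then $P'$ is invertible, $F\subseteq\mathcal C_1(P')$, and $\|gP_0\|\le\sqrt2\|gP'\|$ for all $g$. A norming frame $g_1,\dots,g_k$ for $P'$ therefore satisfies
$$\|g_iP_0\|\le\sqrt2R,\qquad N(y)\le2C\max_i\|g_iy\|\quad(y\in E).$$

Define $\mathcal A$ on the orbit by (4). It is linear in $\Phi$. It is well defined and equivariant because $\hat y$ is fixed by the stabilizer. On orbits that miss the unit ball, use (4) with any $P_0$, with all $g_i=I$, and with $E$ the fixed space of the stabilizer.

Let $y=f(P_0)$. The tuple $(g_i(\hat y-y))_i$ is the orthogonal projection of $((\Phi-f)(g_iP_0))_i$ onto $\{(g_iy')_i:y'\in E\}$. Hence, whenever $\|gP_0\|\le1$,
$$\|(\mathcal A\Phi-f)(gP_0)\|\le N(\hat y-y)\le2C\sqrt k\,\|\Phi-f\|_{\sqrt2R}.$$

For Corollary 6.2, choose one $P_0$ in each $\mathrm S_n\times G$ orbit and define $E$ using the stabilizer in $\mathrm S_n\times G$. Permutations preserve the input and output norms, so the same estimate holds.

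**Converse.** Let $\mathcal A$ satisfy (2). We may assume $R\ge1$. Take an invertible $P$ with $\|P\|\le1$, and put $P_0=(P,0)$. Let $Z$ be the query set of the zero backbone at $P_0$. By (2), $(\mathcal A0)(P_0)=0$. List the points of $Z\cap GP_0$ of norm at most $R$ as $g_iP_0$, and pad the list with $g_i=I$ to length $k$.

Given $y\in\mathcal W$, we construct a continuous equivariant $f$ with $f(P_0)=y$ and $f=0$ on $Z\setminus GP_0$. The group acts freely and properly on matrices of rank $d$. So there are an invariant neighborhood $O$ of $P_0$ and a continuous equivariant map $\gamma:O\to G$ with $\gamma(P_0)=I$. Choose a compactly supported continuous function $\beta$ on $O/G$ that equals one at the orbit of $P_0$ and zero at the other queried orbits. Put $f(X)=\beta(GX)\gamma(X)y$.

Since $|\det g|=1$ on $G$, the function $\det(XX^T)$ is invariant, and so it is bounded away from zero on the support of $f$. Thus $f$ extends continuously by zero to all inputs.

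Using disjoint bump functions, choose a continuous $e$ with $e=f$ on $Z$ and $\|e\|_R\le\max_i\|g_iy\|$. The backbone $\Phi=f-e$ vanishes on $Z$. Hence $\mathcal A\Phi$ vanishes at $P_0$, and by equivariance on $GP_0$. Evaluating (2) at $gP_0$ for $g\in\mathcal C_1(P)$ gives (3). ∎

### A.3 Proof of Lemma 4.1

Isotropy means that $A$ and $\eta A$ are orthogonal in the Euclidean sense. Let $T$ be the positive definite operator on $A$ with $|P^TT\zeta|=|\zeta|$ for all $\zeta\in A$. Since $\|P\|\le1$, we have $T\succeq I$.

Define $g_A$ to be $T$ on $A$, $\eta T^{-1}\eta$ on $\eta A$, and the identity on $(A\oplus\eta A)^\perp$. This matrix is symmetric, and $g_A\eta g_A=\eta$ holds on each of the three summands. Replacing $T$ by $T^t$ for $t\in[0,1]$ joins it to the identity in $G$.

The map $g_A$ is a contraction on $A^\perp$. For $\zeta\in A$ and $v\perp A$ we therefore have
$$|P^Tg_A(\zeta+v)|\le|\zeta|+|v|\le\sqrt2\,|\zeta+v|.$$
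Finally, given $\xi\in A$, take $\zeta=T^{-1}\xi$. ∎

### A.4 Proof of Lemma 4.2

Let $k=h(q,s)$, and start with a subspace $\Lambda$ of dimension $q+1$ on which $Q'$ is indefinite. By (F1), the tensors $x^{\otimes s}$ with $x\in\Lambda\cap\mathcal N_{Q'}$ span a space of dimension $k$.

We choose $A_1,A_2,\dots\in\mathcal I$ one at a time, moving $\Lambda$ slightly at each step. We maintain three conditions, all open in $\Lambda$:

1. $Q'|_\Lambda$ is indefinite.
2. Each $A_i\cap\Lambda$ is a line $\mathbb Rx_i$.
3. The tensors $x_i^{\otimes s}$ are linearly independent.

If fewer than $k$ subspaces have been chosen, pick a null $x\in\Lambda$ with $x^{\otimes s}$ outside the span of the $x_i^{\otimes s}$. Pick $A\in\mathcal I$ containing $x$. The spaces $A/\mathbb Rx$ and $\Lambda/\mathbb Rx$ have complementary dimensions in $\mathbb R^{p+q}/\mathbb Rx$. An arbitrarily small motion of $\Lambda$ that keeps $x\in\Lambda$ therefore gives $A\cap\Lambda=\mathbb Rx$. We add $A$ to the list.

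Now let a form $y$ of degree $s$ vanish on $A_1,\dots,A_k$. For every $\Lambda'$ near $\Lambda$, the three conditions and (F1) show that $y|_{\Lambda'}$ is a multiple of $Q'|_{\Lambda'}$.

Write $\Lambda'$ as the image of a matrix $L$ with $q+1$ columns. Then $y\circ L$ and the products of $Q'\circ L$ with the monomials of degree $s-2$ are linearly dependent. This is a polynomial condition on $L$ that holds on an open set, so it holds for every $L$. Given a null vector $x$, choose $L$ whose image contains $x$ and a non-null vector. Then $Q'\circ L$ is nonzero and divides $y\circ L$, so $y(x)=0$.

For a form of lower degree, first multiply by a power of a linear form that is nonzero at $x$. ∎

### A.5 Balanced Quadratic Forms

Call a quadratic form *balanced* if it equals
$$\sum_{i\le p}\beta_iu_i^2-\sum_{i>p}\beta_iu_i^2,\qquad 0\le\beta_i\le1,\quad\beta_1=\beta_{p+1}=1.$$
Balanced forms are indefinite and make up a compact set. For such a form $Q'$, let $\mathcal R_j(Q')$ be the orthogonal complement of $Q'\,\mathrm{Sym}^{j-2}$ in $\mathrm{Sym}^j$, with respect to a fixed inner product.

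**Lemma A.1.**

1. *For every invertible $P$ there are linear coordinates $u$ in which $Q$ is a positive multiple of a nondegenerate balanced form, and $|P^T\xi|\le|u|\le\sqrt3\,|P^T\xi|$ on $\mathcal N_Q$.*
2. *If balanced forms $Q_t$ converge to $Q_\infty$, then each point of $\mathcal N_{Q_\infty}$ is a limit of points of $\mathcal N_{Q_t}$.*
3. *The space $\mathcal R_j(Q')$ varies continuously with $Q'$. Each form of degree $j$ agrees on $\mathcal N_{Q'}$ with exactly one of its elements.*

*Proof.* (1) Choose coordinates $x$ with $|x|=|P^T\xi|$ and $Q=\sum_{i\le p}\alpha_ix_i^2-\sum_{i>p}\alpha_ix_i^2$, where all $\alpha_i>0$. Order them so that $\alpha_1$ and $\alpha_{p+1}$ are the largest in their groups, and put $\theta=\min(\alpha_1,\alpha_{p+1})$. On the cone the two sums are equal, so $\sum_i\alpha_ix_i^2\le2\theta|x|^2$. Now set $u_i=x_i\sqrt{\max(1,\alpha_i/\theta)}$. Then $Q/\theta$ is balanced with $\beta_i=\min(1,\alpha_i/\theta)$, and $|x|^2\le|u|^2\le3|x|^2$ on the cone.

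(2) If $Q_\infty(u)=0$, then $Q_t(u)\to0$. Increasing $|u_1|$ or $|u_{p+1}|$ by at most $|Q_t(u)|^{1/2}$ gives a zero of $Q_t$.

(3) Multiplication by $Q'$ is injective, so its image has constant dimension and varies continuously. The second claim is (F1). ∎

### A.6 Proof of Theorem 4.3

**Upper bound.** Let $k=h(q,s)$. By (F2), it suffices to find one frame that is norming for all $\mathcal H_j$ with $j\le s$. By (F1) and (F2),
$$\|y\|=\max\{|y(\zeta)|:\zeta\in\mathcal N_Q,\ |\zeta|\le1\}$$
is a norm on $\mathcal H_j$. Put $\Omega=\{\xi\in\mathcal N_Q:|P^T\xi|\le1\}$. If $g\in\mathcal C_1(P)$, then $g^T$ maps null vectors of length at most one into $\Omega$. Together with Lemma 4.1, this gives
$$\|gy\|\le\max_\Omega|y|,\qquad \|g_Ay\|\ge\max_{\Omega\cap A}|y|.\tag{6}$$

Let $B$ be the Euclidean unit ball. By (6) and Lemma A.1(1), it suffices to find a constant $C$ such that every nondegenerate balanced $Q'$ has isotropic subspaces $A_1,\dots,A_k$ with
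$$\max_{\mathcal N_{Q'}\cap B}|y|\le C\max_i\max_{A_i\cap B}|y|\qquad\text{for all forms of degree at most }s.\tag{7}$$

Suppose there is no such constant. Choose $Q_t$ for which (7) with $C=t$ fails for every choice of subspaces. Pass to a subsequence along which $Q_t\to Q_\infty$ and the sets of $p$-dimensional $Q_t$-isotropic subspaces converge, in the Hausdorff metric on the Grassmannian, to a set $\mathcal I$. By Lemma A.1(2), the union of the members of $\mathcal I$ is $\mathcal N_{Q_\infty}$.

Take $A_1,\dots,A_k\in\mathcal I$ from Lemma 4.2, and $Q_t$-isotropic subspaces $A_{i,t}\to A_i$. Along a further subsequence, (7) is violated by unit vectors $y_t\in\mathcal R_j(Q_t)$, with $j$ fixed, that converge to a unit vector $y\in\mathcal R_j(Q_\infty)$. The left side of (7) stays bounded, so $y$ vanishes on every $A_i$. It therefore vanishes on $\mathcal N_{Q_\infty}$, contradicting Lemma A.1(3).

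We obtain uniform norming frames with $R=\sqrt2$, and Theorem 3.5 applies.

**Lower bound.** Suppose uniform norming frames of size $k<h(q,s)$ exist. Split $\mathbb R^d=\mathbb R^{p-1}\oplus\Lambda$ along the coordinates, so that $\Lambda$ has signature $(1,q)$. Let $g_1,\dots,g_k$ be a norming frame for $P_\epsilon=\operatorname{diag}(I_{p-1},\epsilon I_{q+1})$.

By Witt's theorem, $G$ acts transitively on $\{X\in\mathbb R^{d\times(p-1)}:X^T\eta X=I\}$. The orbit map is open, so the compact subset where $\|X\|\le R$ is covered by the image of a compact subset of $G$. The first $p-1$ columns of $g_i$ form such an $X$. Hence
$$g_i=b_i\operatorname{diag}(I_{p-1},h_i),$$
where $b_i$ lies in a compact set independent of $\epsilon$ and $h_i\in\mathrm O(1,q)$. Since $\|g_iP_\epsilon\|\le R$, the matrices $\epsilon h_i$ are bounded.

Let $\epsilon\to0$ along a sequence with $\epsilon h_i\to L_i$. Then $L_i\,\eta|_\Lambda\,L_i^T=0$, so the image of $L_i^T$ is isotropic in $\Lambda$ and has dimension at most one. As $k<h(q,s)$, some form $y$ of degree $s$ on $\Lambda$ vanishes on these $k$ images but is nonzero at some null vector $\xi\in\Lambda$. View $y$ as a form on $\mathbb R^d$. Then $\epsilon^sg_iy\to0$ for every $i$.

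Let $g$ multiply $\xi$ by $1/\epsilon$, multiply $\eta\xi$ by $\epsilon$, and fix their orthogonal complement. It lies in $\mathcal C_1(P_\epsilon)$, and $\epsilon^s(gy)(\xi)=y(\xi)\ne0$. This contradicts (3). The converse in Theorem 3.5 completes the proof. ∎

### A.7 Proof of Theorem 5.1

Every element of $G$ is a diagonal sign matrix in $G$ times an element of the identity component $G^0$. In (3) we may therefore restrict to $G^0$. We may also replace $\mathcal W$ by its complexification.

Using the Pauli matrices, put $\xi(z)_\mu=z^*\sigma_\mu z/\sqrt2$. This maps $\mathbb C^2$ onto the future null cone, with $|\xi(z)|=|z|^2$, and $\xi(z)$ determines $z$ up to a phase. We call $z$ a *spinor* of $\pm\xi(z)$. Each $g\in G^0$ has a lift $\tilde g\in\mathrm{SL}(2,\mathbb C)$ with $g^T\xi(z)=\xi(\tilde gz)$. It satisfies $\|\tilde g\|^2\le\|g\|$, and $g$ acts on $\mathcal P_{a,b}$ by $(gy)(z)=y(\tilde gz)$. We use the norm $\|y\|=\max_{|z|\le1}|y(z)|$.

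**Lower bound.** Suppose $k<(a+1)(b+1)$ for some constituent, and take norming frames for $P=\epsilon I$. Along a sequence $\epsilon\to0$, each $\sqrt\epsilon\,\tilde g_i$ converges to a matrix of rank at most one. Vanishing on a complex line is one linear condition on $\mathcal P_{a,b}$, so some $y\ne0$ vanishes on all $k$ images. Thus $\epsilon^{(a+b)/2}g_iy\to0$.

Choose a unit $z$ with $y(z)\neq0$. The boost $g$ that multiplies $\xi(z)$ by $1/\epsilon$ lies in $\mathcal C_1(P)$ and satisfies $\epsilon^{(a+b)/2}\|gy\|\ge|y(z)|$. This contradicts (3).

**Upper bound.** Let $k$ be the stated maximum. The value $|y(z)|$ depends only on $\pm\xi(z)$, and with this reading (6) holds for every null line $A$.

For a constituent with basis $y_1,\dots,y_m$, and null vectors $\xi_j$ with spinors $z_j$, define
$$\Delta(\xi_1,\dots,\xi_m)=\big|\det\big(y_i(z_j)\big)\big|^2.$$
This is a nonzero symmetric function, given by a form of even degree $a+b$ in each $\xi_j$. It is invariant under $G^0$, which acts on $\mathcal P_{a,b}$ with determinant one.

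Work in the coordinates of Lemma A.1(1). Suppose that $\Delta(\xi_1,\dots,\xi_m)$ is at least $c$ times its maximum over null vectors in $B$. Cramer's rule then gives $|y(z)|\le mc^{-1/2}\max_j|y(z_j)|$ for every spinor $z$ of a null vector in $B$. By (6), it suffices to find $k$ null vectors in $B$ such that, for every constituent, the first $m$ have this property with a uniform $c>0$.

Suppose that the best $c$ tends to zero along balanced forms $Q_t\to Q_\infty$. For each constituent, rescale $\Delta$ so that it is represented by a unit vector $\Delta_t\in\mathcal R_{a+b}(Q_t)^{\otimes m}$, and pass to a limit $\Delta_\infty$. By Lemma A.1(3), $\Delta_\infty$ does not vanish identically on $\mathcal N^m$, where $\mathcal N=\mathcal N_{Q_\infty}$.

We will find one tuple in $\mathcal N^k$ at which all the functions $\Delta_\infty$ are nonzero. Scaling its vectors into the interior of $B$ and approximating them by Lemma A.1(2) then contradicts $c\to0$.

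*Case I: $Q_\infty$ has rank at least three.* The form is irreducible, so by (F1) the real algebraic sets $\mathcal N$ and $\mathcal N^k$ are irreducible. The product of the finitely many functions $\Delta_\infty$ is therefore nonzero somewhere on $\mathcal N^k$.

*Case II: $Q_\infty=u_1^2-u_2^2$.* Here $\mathcal N$ is a union of two hyperplanes $H_+$ and $H_-$. It suffices to show that each $\Delta_\infty$ is nonzero somewhere on the linear space $H_+\times H_-\times H_+\times\cdots$, since their product then is too.

Choose an $m$-tuple $\mathbf x$ that avoids $H_+\cap H_-$ and has $\Delta_\infty(\mathbf x)\ne0$. Say $j$ of its vectors lie in $H_+$. The map $\tau=\operatorname{diag}(1,-1,-1,1)$ is a spatial rotation for every $Q_t$, so it preserves $\Delta_\infty$ on $\mathcal N^m$. It also swaps $H_+$ and $H_-$. Hence $\mathbf v=\tau\mathbf x$ has $\Delta_\infty(\mathbf v)\neq0$ and has $m-j$ vectors in $H_+$.

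The Grassmann–Plücker relation gives
$$\sqrt{\Delta(\mathbf x)\Delta(\mathbf v)}\le\sum_{i=1}^m\sqrt{\Delta(v_i,x_2,\dots,x_m)\,\Delta(v_1,\dots,v_{i-1},x_1,v_{i+1},\dots,v_m)},$$
and this inequality passes to $\Delta_\infty$. So any vector of $\mathbf x$ that is not in $\mathbf v$ can be exchanged for a vector of $\mathbf v$ while keeping $\Delta_\infty\ne0$. The incoming vector is new, because $\Delta_\infty$ vanishes on tuples with a repetition.

Repeated exchanges turn $\mathbf x$ into $\mathbf v$. The number of vectors in $H_+$ moves from $j$ to $m-j$ in steps of at most one, so at some stage it equals $\lceil m/2\rceil$. Reordering that tuple finishes the proof. ∎

### A.8 Proof of Theorem 5.2

We have $\|y\|=\max_{|\nu|=1}|\ell_\nu(y)|$, which is the operator norm of the Hermitian matrix $\sum_\mu y_\mu\sigma_\mu$. A transformation of rapidity $t$ therefore has operator norm $e^t$. The boost of rapidity $t$ along $\nu$ multiplies $\ell_\nu$ by $e^t$. If $P_0$ is at rest, then $gP_0\in\mathcal J_r$ exactly when $g$ has rapidity at most $r$. The maximum of $\|gy\|$ over such $g$ is $e^r\|y\|$.

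**Upper bounds.** The map $\Pi$ is a contraction that fixes $f(P_0)$. So the one-pass rule $gP_0\mapsto g\Pi\Phi(P_0)$ has factor at most $e^r$.

For the tetrahedron, $\sum_j\nu_j=0$ and $\sum_j\nu_j\nu_j^T=\frac43I$. Hence $y=\frac14\sum_j\ell_{\nu_j}(y)(1,3\nu_j)$, and (5) reproduces $f$. Its error factor is at most
$$\max_{|c_j|\le1}\Big\|\frac14\sum_jc_j(1,3\nu_j)\Big\|.$$
The maximum is attained at a choice of signs. The value is $1$ if all signs agree, $2$ if exactly three agree, and $\sqrt3$ otherwise. Thus $a_4(r)\le2$.

**Lower bounds.** Apply the adversary of Appendix A.2 to a jet of rank four at rest. A $k$-pass symmetrizer with factor $C$ yields $g_1,\dots,g_k$ of rapidity at most $r$ with
$$e^r\|y\|\le C\max_i\|g_iy\|\qquad\text{for all }y.\tag{8}$$

If $k\le3$, choose $y\ne0$ such that every $g_iy$ has zero time component. Then $y$ is spacelike, and we normalize it so that $y^T\eta y=-1$. Now $\|g_iy\|=1$ and $\|y\|\ge1$, so $C\ge e^r$.

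If $k=4$, write $g_i$ as an element of $\mathrm O(3)$ times a boost along a unit vector $\omega_i$. Splitting $y$ into its two null components and its transverse component gives
$$\|g_iy\|\le e^r|\ell_{\omega_i}(y)|+2\|y\|.$$
By (8), it suffices to find $y\ne0$ with $|\ell_{\omega_i}(y)|\le\|y\|/2$ for all $i$. Identify $y$ with the affine function $\nu\mapsto\ell_\nu(y)$. If the $\omega_i$ are coplanar, take a nonzero affine function that vanishes on them.

Otherwise let $\lambda_1,\dots,\lambda_4$ be the barycentric coordinates of their tetrahedron. The sum $\sum_i|\nabla\lambda_i|$ is the reciprocal of the inradius. By Euler's inequality, the inradius is at most a third of the circumradius, which is one. Therefore
$$\sum_i\min_{|\nu|=1}\lambda_i(\nu)=1-\sum_i|\nabla\lambda_i|\le-2.$$
So some $\lambda_i$ is at most $-1/2$ somewhere on the sphere. The function $y=1-2\lambda_i$ equals $\pm1$ at the four vertices and has $\|y\|\ge2$. ∎

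### A.9 Proof of Theorem 6.1

Use the norm $\|y\|=\max_{|\xi|\le1}|y(\xi)|$, for which $\|gy\|\le\|g\|^s\|y\|$.

**General linear group.** Take $g_1=P^{-1}$. Every $g\in\mathcal C_1(P)$ equals $(gP)g_1$ with $\|gP\|\le1$, so $\|gy\|\le\|g_1y\|$.

**Special linear group.** If $(g_i)$ is norming for $g_0P$, then $(g_ig_0)$ is norming for $P$. We may therefore assume that $P$ is $\epsilon$ times an orthogonal matrix, with $\epsilon\le1$. Then $\|gy\|\le\epsilon^{-s}\|y\|$ for $g\in\mathcal C_1(P)$. For a unit vector $\nu$, the matrix
$$g_\nu=\epsilon^{-1}(I-\nu\nu^T)+\epsilon^{d-1}\nu\nu^T$$
lies in $\mathcal C_1(P)$ and satisfies $\|g_\nu y\|\ge\epsilon^{-s}\|y|_{\nu^\perp}\|$.

A form of degree $s$ that vanishes on $s+1$ distinct hyperplanes is zero. By equivalence of norms, any $s+1$ fixed distinct hyperplanes give uniform norming frames.

Conversely, suppose that uniform norming frames of size $k\le s$ exist, and take $P=\epsilon I$. Along a sequence $\epsilon\to0$, each $\epsilon g_i$ converges to a singular matrix $L_i$. Some product $y\ne0$ of $s$ linear forms vanishes on the images of all the $L_i^T$, so $\epsilon^sg_iy\to0$. Choosing $\nu$ with $y|_{\nu^\perp}\ne0$ and taking $g=g_\nu$ contradicts (3). Theorem 3.5 now gives both counts. ∎
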